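# A Short Knightian Analysis of the VCG Mechanism in Unrestricted Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider combinatorial auctions of $m$ goods in which a player knows his value for each bundle only to within $\delta$. Chiesa, Micali and Zhu proved that there are two-player auctions of this kind where the VCG mechanism, in undominated strategies, loses at least $(2^m-3)\delta$ in social welfare.

We give a short, self-contained proof of their theorem. It covers every tie-breaking rule, and treats domination by pure and by mixed strategies in a single argument.

# 1 Introduction

In [CMZ15], Chiesa, Micali and Zhu show that the Vickrey mechanism for $m$ identical goods loses at most $2m\delta$ in undominated strategies, when marginal values are non-increasing and known to within $\delta$. In [CMZ14a] they show that, for distinct goods, the loss of the VCG mechanism can be exponential in $m$. In this report we simplify the proof of the latter result.

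The difficulty is to show that a very large overbid is undominated. The proof in [CMZ14a] fixes a competing pure bid, distinguishes three cases and a boundary sub-case, and computes the outcomes of both bids against an opponent tailored to the competitor. Mixed competitors are only sketched, and the second player needs a further argument.

We instead fix in advance a few price lists at which the overbid buys the player's *unique best* bundle. Any strategy that does as well, pure or mixed, must buy that bundle with probability one. These forced purchases determine the strategy, so no case analysis is needed. Moreover, our second player knows his valuation exactly and simply reports it.

From [CMZ14a] we keep three ideas: a bid that grows by $\delta$ at each step of an ordering of the bundles, a comparison of consecutive bundles, and the summation of the resulting inequalities. Viewing an opponent as a price list is the classical taxation principle [Ham79, Gue81]; the two-player formula we use appears, for instance, in [DN10]. We prove the instance that we need.

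As we recall it, the conference paper [CMZ14b] characterizes the undominated strategies, and doubles the loss by letting the second player underbid. Its bounds are $(2^{m+1}-5)\delta$ for all candidate valuations and $(2^{m+1}-3)\delta$ for some. We were unable to consult that text and rely on none of its results. Section 4 shows that our method also gives these bounds; we do not reprove the characterization.

# 2 Model

We use the model of [CMZ14a] with two players and $m\ge 1$ goods. An *allocation* gives the players disjoint bundles $A_1,A_2\subseteq[m]$, and may leave goods unassigned. A *valuation* is a function $\theta_i:2^{[m]}\to\mathbb R_{\ge0}$ with $\theta_i(\varnothing)=0$, and $\Theta_i$ is the set of all valuations. A player who receives $A_i$ and pays $P_i$ has utility $U_i=\theta_i(A_i)-P_i$.

## 2.1 Knightian Valuation Uncertainty

Player $i$ knows only that his true valuation lies in a non-empty *candidate set* $K_i\subseteq\Theta_i$.

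**Definition 2.1.** *$K_i$ is $\delta$-approximate if $|\theta_i(S)-\theta_i'(S)|\le\delta$ for all $\theta_i,\theta_i'\in K_i$ and all $S\subseteq[m]$.*

## 2.2 Social Welfare, Mechanisms, and Knightian Dominance

**Social welfare.** We write $\mathrm{SW}(\theta,A)=\theta_1(A_1)+\theta_2(A_2)$ and $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$.

**The VCG mechanism.** Given bids $v=(v_1,v_2)\in\Theta_1\times\Theta_2$, the mechanism picks an allocation $A$ maximizing $\mathrm{SW}(v,A)$. It charges player $i$ the amount $\max_S v_{-i}(S)-v_{-i}(A_{-i})$. The tie-breaking rule is arbitrary and may be randomized.

**Knightian undominated strategies.** A possibly mixed strategy $\sigma$ of player $i$ *dominates* the bid $v_i$ if

1. $\mathbb E\,U_i(\theta_i,\mathsf{VCG}(\sigma,w))\ge\mathbb E\,U_i(\theta_i,\mathsf{VCG}(v_i,w))$ for all $\theta_i\in K_i$ and all bids $w$ of the opponent, and
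2. this inequality is strict for some such $\theta_i$ and $w$.

The bids that no strategy dominates form the set $\mathsf{UD}_i(K_i)$, and $\mathsf{UD}(K)=\mathsf{UD}_1(K_1)\times\mathsf{UD}_2(K_2)$.

# 3 Result

**Theorem 1** ([CMZ14a]). *For all $m\ge1$, all $\delta>0$ and every tie-breaking rule, the two-player VCG auction of $m$ goods has a product $K=K_1\times K_2$ of $\delta$-approximate candidate sets and a profile $(v_1,v_2)\in\mathsf{UD}(K)$ such that*

$$\forall\theta\in K\qquad \mathrm{SW}\big(\theta,\mathsf{VCG}(v_1,v_2)\big)\le\mathrm{MSW}(\theta)-(2^m-3)\delta\ .$$

**Proof.** Measure money in units of $\delta$, so that $\delta=1$, and let $N=2^m-1$. Identify each bundle $S$ with the integer $\sum_{g\in S}2^{g-1}\in\{0,\dots,N\}$. The complement of bundle $j$ is then $N-j$, and every subset of $j$ is numbered at most $j$. Define

$$K_1=\{\theta_1\in\Theta_1\mid \theta_1(j)\le1\text{ for all }j\},\qquad v_1(j)=j,$$

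$$K_2=\{v_2\},\qquad v_2(N)=N-1,\qquad v_2(j)=0\ \text{ for } j<N.$$

Both sets are $1$-approximate.

Giving all goods to player 1 has reported welfare $N$, and every other allocation has reported welfare at most $N-1$. So player 1 receives all goods, and for every $\theta\in K$ the loss is at least

$$\theta_2(N)-\theta_1(N)\ \ge\ N-2\ =\ 2^m-3 .$$

The bid $v_2$ is undominated. Indeed, under his only candidate valuation, player 2's utility for an allocation $A$ against a bid $w$ is $v_2(A_2)+w(A_1)-\max_S w(S)$, and bidding $v_2$ makes the mechanism maximize this quantity.

It remains to show that $v_1$ is undominated. Call a non-decreasing function $p:\{0,\dots,N\}\to\mathbb R$ with $p(0)=0$ a *price list*.

**Claim 3.1.** *Let $\sigma$ satisfy condition (1) relative to $v_i$ and $K_i$, let $\theta\in K_i$, and let $p$ be a price list. If bundle $k$ is the unique maximizer of both $v_i-p$ and $\theta-p$, then a bid $b$ drawn from $\sigma$ almost surely satisfies*

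$$b(k)-p(k)\ge b(j)-p(j)\quad\text{for all } j .$$

*Proof.* Let the opponent bid $w(j)=p(N)-p(N-j)$, which is a non-decreasing valuation. Suppose that player $i$ bids $b$ and receives $j$. The mechanism gives the opponent a most valuable subset of the complement of $j$, worth $w(N-j)=p(N)-p(j)$. Hence player $i$ pays $p(j)$, and $j$ maximizes $b-p$.

In particular, the bid $v_i$ buys $k$. Under $\theta$, every other purchase gives strictly smaller utility. By condition (1), $\sigma$ must therefore also buy $k$ with probability one, and so $k$ almost surely maximizes $b-p$. $\square$

**Claim 3.2.** $v_1\in\mathsf{UD}_1(K_1)$.

*Proof.* Let $\sigma$ satisfy condition (1), draw $b$ from $\sigma$, and fix $\varepsilon\in(0,1)$.

First take $\theta=0$ and $p(j)=(1+\varepsilon)j$. The empty bundle is the unique maximizer of both $v_1-p$ and $\theta-p$. By Claim 3.1, almost surely

$$b(j)\le(1+\varepsilon)j\quad\text{for all }j. \tag{3.1}$$

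Next, for each $k\in\{1,\dots,N\}$, take the following candidate $\theta\in K_1$ and price list $p$:

| | $j<k$ | $j=k$ | $j>k$ |
|---|:---:|:---:|:---:|
| $\theta(j)$ | $0$ | $1$ | $1$ |
| $p(j)$ | $0$ | $1-\varepsilon$ | $j$ |
| $v_1(j)-p(j)$ | $j$ | $k-1+\varepsilon$ | $0$ |
| $\theta(j)-p(j)$ | $0$ | $\varepsilon$ | $1-j$ |

Each of the last two rows has its unique maximum at $k$. By Claim 3.1 with $j=k-1$, almost surely

$$b(k)-b(k-1)\ge1-\varepsilon. \tag{3.2}$$

Summing (3.2) from $b(0)=0$ and using (3.1), we get $(1-\varepsilon)v_1\le b\le(1+\varepsilon)v_1$ almost surely. Taking $\varepsilon=\frac12,\frac13,\dots$ shows that $b=v_1$ almost surely. Thus $\sigma$ is the pure bid $v_1$ itself, and it fails condition (2). $\square$

Theorem 1 follows. ∎

**Remark 3.3.** The bid $v_1$ is additive, and every bid and candidate used in the two claims is monotone under inclusion. So Theorem 1 also holds when all valuations and bids must be monotone: keep only the monotone members of $K_1$.

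# 4 Doubling the Loss

The proof of Theorem 1 does not depend on this section. Here we apply Claim 3.1 to player 2 as well.

**Theorem 2.** *In the setting of Theorem 1, for every $\eta\in(0,1)$ there are a product $K$ of $\delta$-approximate candidate sets and a profile $v\in\mathsf{UD}(K)$ for which $\mathrm{MSW}(\theta)-\mathrm{SW}(\theta,\mathsf{VCG}(v))$ is at least $(2^{m+1}-4-\eta)\delta$ for all $\theta\in K$, and at least $(2^{m+1}-2-\eta)\delta$ for some $\theta\in K$.*

**Proof.** Keep $\delta=1$, $K_1$ and $v_1$. Put $c=1-\eta/N\in(0,1)$ and

$$v_2(j)=cj,\qquad K_2=\{\theta_2\in\Theta_2\mid (c+1)j-1\le\theta_2(j)\le(c+1)j\text{ for all }j\ge1\}.$$

Since $c<1$, player 1 again receives all goods. The loss is at least $\theta_2(N)-\theta_1(N)$. This is always at least $(c+1)N-2=2^{m+1}-4-\eta$, and it is larger by $2$ when $\theta_1=0$ and $\theta_2(j)=(c+1)j$.

To see that $v_2$ is undominated, let $\sigma$ satisfy condition (1), draw $b$ from $\sigma$, and fix $\varepsilon\in(0,c)$. For $\theta(j)=(c+1)j$ and $p(j)=(c-\varepsilon)j$, Claim 3.1 applies to bundle $N$. It gives $b(N)\ge(c-\varepsilon)N$ almost surely.

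Next, for each $k\in\{0,\dots,N-1\}$, take:

| | $j\le k$ | $j=k+1$ | $j>k+1$ |
|---|:---:|:---:|:---:|
| $\theta(j)$ | $(c+1)j$ | $(c+1)j-1$ | $(c+1)j-1$ |
| $p(j)$ | $0$ | $c+\varepsilon$ | $2j$ |
| $v_2(j)-p(j)$ | $cj$ | $ck-\varepsilon$ | negative |
| $\theta(j)-p(j)$ | $(c+1)j$ | $(c+1)k-\varepsilon$ | negative |

Claim 3.1 applies to bundle $k$, and gives $b(k+1)-b(k)\le c+\varepsilon$ almost surely.

Let $\varepsilon\to0$ along a sequence. Almost surely, the $N$ increments of $b$ are each at most $c$ and sum to at least $cN$. Hence $b=v_2$ almost surely, and $\sigma$ fails condition (2). ∎
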